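# An O(p)-Approximation for Fitting Hierarchical Block Matrices in ℓ_p

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric matrix is a *hierarchical block matrix* if its indices are the leaves of a binary tree and each off-diagonal entry depends only on the lowest common ancestor of its two indices. Ultrametrics are the case in which the values increase toward the root. We study the problem of choosing both the tree and the values to fit a complete symmetric matrix with minimum ℓ_p error.

We give a randomized polynomial-time $O(p)$-approximation for every fixed $1\le p<\infty$, and hence a constant factor for least squares. The entries may lie in any metric space. Charikar and Gao recently obtained the ratio $O(p)$ for ultrametrics. Our result shows that this ratio requires neither monotonicity nor an order on the values.

The algorithm runs average linkage on an LP whose layers are cluster sizes. It sets aside the places where sizes do not determine the order of the merges, and orders those by pivoting.

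AI disclosure: This paper was written by an AI model. Its proofs have not been refereed or formally verified.

## 1 Introduction

A hierarchy explains pairwise data when the members of each cluster look alike from outside that cluster. Formally, take a rooted binary tree with leaf set $[n]$, label each internal node, and set

$$H_{uv}=\text{the label of the lowest common ancestor of }u\text{ and }v .$$

We call $H$ a *hierarchical block matrix*. It is constant on the biclique between the two children of every node.

If the labels are positive and increase toward the root, then $H$ is an ultrametric. Many models do not impose this condition. The hierarchical random graphs of Clauset, Moore and Newman [CMN08] have an arbitrary edge probability at each node, so a network can be assortative at one level and disassortative at the next. With labels from an unordered set, we get the symbolic ultrametrics of Böcker and Dress [BD98], which record evolutionary events in gene trees [HHH+13].

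Fitting ultrametrics is by now well understood up to constant factors. Ailon and Charikar [AC11] obtained the ratio $O((\log n\log\log n)^{1/p})$. Cohen-Addad et al. [CDK+24] obtained a constant for $p=1$, and Charikar and Gao [CG26] obtained $O(p)$ for every $p\ge1$. All three threshold the input, so that each layer of the hierarchy becomes an instance of Correlation Clustering.

Thresholding no longer identifies clusters once monotonicity is dropped. For example, suppose the labels alternate between 1 and 2 down a balanced tree. The resulting matrix has an exact hierarchy, yet it has ℓ_1 distance $\Omega(n^2)$ from every ultrametric.

We study the unrestricted problem, **ℓ_p-Hierarchical Block Fitting**. The input has a label $X_{uv}$ for every unordered pair of distinct points. The labels lie in a metric space, whose distance we write as $|y-y'|$. The goal is a hierarchical block matrix $H$ minimizing

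$$\|H-X\|_p=\Big(\sum_{u<v}|H_{uv}-X_{uv}|^p\Big)^{1/p}.$$

Let OPT be the infimum of this error. For real labels, we know of no published polylogarithmic approximation for any fixed $p$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every fixed $1\le p<\infty$, a randomized polynomial-time algorithm does the following. Given a label for every unordered pair, and the distances between these labels in any metric space, it returns a hierarchical block matrix $H$ with*

$$\big(\mathbb E\,\|H-X\|_p^p\big)^{1/p}\le C_0\,p\cdot\mathrm{OPT}.$$

Taking labels in Euclidean $\mathbb R^k$ gives the least-squares case, even when one tree must explain many matrices.

**Corollary 2.** *Given $k$ complete real symmetric matrices, one can fit their off-diagonal entries by $k$ hierarchical block matrices on a common tree, in randomized polynomial time, with expected total squared error $O(1)$ times the optimum. The constant is independent of $n$ and $k$.*

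A concave function of a metric is again a metric, so robust losses are covered too.

**Corollary 3.** *Fix $p\ge1$. Let $\psi$ be an efficiently computable loss that vanishes only at 0, with $\psi^{1/p}$ nondecreasing and concave. On complete symmetric inputs, $\sum_{u<v}\psi(|H_{uv}-X_{uv}|)$ can be approximated within $(C_0p)^p$ in expectation.*

Examples are the Huber loss, truncated least squares, and the number of changed entries.

### 1.1 Technical overview

**Sizes as layers.** Since the labels do not order the nodes, we use the number of leaves below a node as its height. The variable $x_t(u,v)$ says that the lowest common ancestor of $u$ and $v$ has more than $t$ leaves. These variables form a decreasing family of metrics, as in the relaxations of Dasgupta's objective [RP16; CC17].

In [CG26], the LP pays for every fractional distance, and the rounding error is charged to that payment. Here fractional distances can be free. On a constant matrix, for instance, every mixture of trees has cost zero.

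**Our algorithm.** We raise $t$ by factors of $1+\varepsilon$ and merge clusters at small average distance. This alone is not enough. Two points may attach to a large cluster at almost the same size, with different labels, and then their order matters.

We therefore look one layer ahead for a set of almost $t$ points that the LP is almost certain to keep together. We collect the clusters near such a set, follow it through consecutive layers, and finally arrange the collected clusters along one path.

**New ingredients in the analysis.** A pair with a large common ancestor must have many *witnesses* in the input, and we put this requirement into the LP. It yields a local dichotomy (Lemma 10). Consider two nearby pairs that each have some chance of being separated. Either their labels nearly agree, or one pair lies in an almost certain cluster of almost $t$ points. Thus the look-ahead catches every place where average linkage is unsafe.

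Elsewhere, we follow a label down the merge history until we reach a biclique whose error the LP pays for (Lemma 13). We use the inverse Jensen inequality of [CG26] to show that clusters are concentrated. We also follow that paper in accounting for cost biclique by biclique.

On each path, we build a tournament in which every directed triangle has nearly equal labels. The pivoting argument of Ailon, Charikar and Newman [ACN08] then applies, with a weighted charging in the spirit of [CG24].

### 1.2 Further related work

**Fitting ultrametrics.** The ℓ_∞ problem is solvable exactly [FKW95]. For ℓ_1, the constant of [CDK+24] was improved in [AKLL25; CG26]. Constant factors for the number of changed entries appear in [CFLM25; CG24]. Clusters with a core of small diameter were used in [CDK+24; AKLL25].

**Discrete labels.** With two labels, hierarchical block matrices are the adjacency matrices of cographs. Our problem therefore contains Cograph Editing, which is NP-hard [LWGC12]. Dondi, Lafond and El-Mabrouk [DLE17] gave an $n$-approximation. They also showed that, with arbitrary weights on the pairs, no constant factor is possible under the Unique Games Conjecture. Our focus is on numerical and metric labels, where a small biclique can outweigh a much larger one.

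### 1.3 Discussion

Theorem 1 competes with a larger class of matrices than the theorem of [CG26], but its output need not be an ultrametric, so it does not replace that theorem. Our constant and running time are large, and we have not optimized either.

The factor $p$ enters in a single integration, at the end of Lemma 13. We do not know whether it can be removed. Asymmetric matrices and the likelihood objective of [CMN08] are not covered.

## 2 Preliminaries

We identify a tree node with its set of leaves, and write $\operatorname{lca}(u,v)$ for the lowest common ancestor. The notation $ab|c$ means $c\notin\operatorname{lca}(a,b)$.

**Constants.** Fix a sufficiently small $\varepsilon>0$, and then a sufficiently small $\delta>0$ depending on $\varepsilon$. Put

$$\lambda=1+\varepsilon,\qquad r=\sqrt\delta,\qquad \gamma=\delta^7 .$$

The constants in $O(\varepsilon)$ do not depend on $\varepsilon$ or $\delta$. The letter $C$ denotes constants that depend only on $\varepsilon$ and $\delta$, and never on $p$. A *scale* is a number $\lambda^j\le 8n$ with integer $j\ge0$.

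**A basic reduction.**

**Lemma 4.** *Some hierarchical block matrix whose labels all occur in $X$ has error at most $2\,\mathrm{OPT}$.*

*Proof.* Replace each node's label by the nearest input label in its biclique. By the triangle inequality, the error of each pair at most doubles. Only finitely many matrices can result, so the bound holds for the infimum as well. □

Let $\Theta\ni0$ be the set of distances between input labels. For $\theta\in\Theta$, set $w_\theta=(\theta')^p-\theta^p$, where $\theta'$ is the next element of $\Theta$. For the largest element, set $w_\theta=0$. Then $z^p=\sum_{\theta<z}w_\theta$ for all $z\in\Theta$.

**Witnesses.** For an ordered pair $(a,w)$ of distinct points and $\theta\in\Theta$, let

$$I_\theta(a,w)=\{a,w\}\cup\big\{b\notin\{a,w\}:\ \min(|X_{ba}-X_{aw}|,\,|X_{bw}-X_{aw}|)\le2\theta\big\}.$$

A point $b\in I_\theta(a,w)$ is a *$(t,\theta)$-witness* of $(a,w)$ if $|X_{bv}-X_{av}|\le2\theta$ for all but at most $3\delta t$ points $v\notin I_\theta(a,w)$. Witnesses can be computed from the input.

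**LP formulation.** All variables lie in $[0,1]$. Besides $x_t(u,v)$, there are three kinds:

- $q(ab|c)$, symmetric in $a$ and $b$, indicates the triple $ab|c$.
- $f_e(\theta)$ indicates that pair $e$ has error above $\theta$.
- $g_{u,t}(\theta)$ indicates that many such errors occur around $u$ at scale $t$.

We require $f$ and $g$ to be nonincreasing in $\theta$ and zero at $\max\Theta$. We minimize

$$\sum_{\theta\in\Theta}w_\theta\Big(\sum_e f_e(\theta)+\sum_{u,t}t\,g_{u,t}(\theta)\Big).$$

Each $x_t$ must be a pseudometric. For all scales $t$ and all $\theta\in\Theta$, we also impose

$$x_t\ge x_{\lambda t},\qquad x_t(u,v)=1\ \text{ if }u\ne v,\ t<2,\qquad x_t=0\ \text{ if }t\ge n, \tag{1}$$

$$\sum_v(1-x_t(u,v))\le t, \tag{2}$$

$$q(ab|c)+q(ac|b)+q(bc|a)=1,\qquad q(av|c)\ge q(av|b)+q(bv|c)-1, \tag{3}$$

$$x_t(a,w)-x_t(a,a')-x_t(w,w')\le f_{aw}(\theta)+f_{a'w'}(\theta)\quad\text{if }|X_{aw}-X_{a'w'}|>2\theta, \tag{4}$$

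$$q(ab|c)\le f_{ac}(\theta)+f_{bc}(\theta)\quad\text{if }|X_{ac}-X_{bc}|>2\theta. \tag{5}$$

The points in (3) and (5) are distinct, while (4) allows $a=a'$ or $w=w'$. Finally, whenever $(a,w)$ has fewer than $(1-3\delta)t$ witnesses for $(t,\theta)$, we impose

$$x_t(a,w)\le f_{aw}(\theta)+g_{a,t}(\theta)+g_{w,t}(\theta). \tag{6}$$

The program has polynomial size. If the weights $w_\theta$ are irrational, rounding them within a factor of two changes only constants. Write LP for the value of the solution found.

**Lemma 5.** $\mathrm{LP}\le C\,(2\,\mathrm{OPT})^p$.

*Proof.* Take the matrix from Lemma 4, and give $x$, $q$ and $f$ their intended 0/1 values. Constraints (1)–(3) hold. If the left side of (4) or (5) equals 1, the two pairs on its right side have the same lowest common ancestor. One of them must then have error above $\theta$.

For given $(t,\theta)$, call a point *noisy* if it belongs to more than $\delta t$ pairs of error above $\theta$. Set $g_{u,t}(\theta)=1$ exactly when some node containing $u$, possibly the leaf $\{u\}$, has more than a $\delta$ fraction of noisy points.

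To check (6), suppose that its right side is zero and that $K=\operatorname{lca}(a,w)$ has more than $t$ points. Neither $a$ nor $w$ is noisy. So the set $Z$ of points with error above $\theta$ to $a$ or $w$ has size at most $2\delta t$.

Each point of $K\setminus\{a,w\}$ has lowest common ancestor $K$ with $a$ or with $w$. Hence $K\setminus Z\subseteq I_\theta(a,w)$. A point $v\notin I_\theta(a,w)\cup Z$ therefore lies outside $K$, and has the same fitted label to all of $K$. It follows that every non-noisy point of $K\setminus Z$ is a witness. There are at least $(1-3\delta)t$ of these, so (6) is not imposed in this case.

For the cost, fix $\theta$. The maximal nodes with more than a $\delta$ fraction of noisy points are disjoint. Thus $\sum_u g_{u,t}(\theta)$ is at most $1/\delta$ times the number of noisy points. A point with $k$ errors above $\theta$ is noisy only at scales $t<k/\delta$, and these scales sum to at most $Ck$. So $\sum_{u,t}t\,g_{u,t}(\theta)\le C\sum_e f_e(\theta)$. Multiply by $w_\theta$ and sum. □

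**Distances between sets.** Let $x_t(A,B)$ be the average of $x_t$ over $A\times B$. These averages satisfy the triangle inequality. By (2), every point $u$ and nonempty set $Z$ satisfy

$$|Z|\,(1-x_t(u,Z))\le t. \tag{7}$$

**The inverse Jensen inequality.** A set is *$\alpha$-linked* under a pseudometric if it is a singleton, or the disjoint union of two $\alpha$-linked sets at average distance at most $\alpha$. Let $\phi(z)=\min(z,1-z)$.

**Lemma 6** ([CG26, Claim 8 and Lemma 12])**.** *Let $\alpha<1/2$, and let $A$ be $\alpha$-linked under a pseudometric $D\le1$. Then $D(A,A)\le\alpha$. Moreover, for every 1-Lipschitz $F:A\to[0,1]$ and a uniform point of $A$,*

$$\mathbb E\,\phi(F)\ge(1-2\alpha)\,\phi(\mathbb E F).$$

**Corollary 7.** *Let $A$ be $\delta$-linked under $x_t$, and let $h:A\to\mathbb R$ be 1-Lipschitz. For every $y$,*

$$\Pr[y<h<y+4\delta]\ge\min\big(\Pr[h\le y],\ \Pr[h\ge y+4\delta]\big).$$

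*If $\Pr[h>y]\le1/2$, then $\Pr[h>y+4\delta k]\le2^{-k}\Pr[h>y]$ for all integers $k\ge0$.*

*Proof.* Apply Lemma 6 with $D=\min(1,x_t/(4\delta))$ and $\alpha=1/4$, taking $F$ to be $(h-y)/(4\delta)$ truncated to $[0,1]$. The probability on the left is at least $2\,\mathbb E\phi(F)$, and the minimum on the right is at most $\phi(\mathbb EF)$. The second statement follows by iterating the first. □

## 3 Algorithm

A point $o$ is *dense* at scale $S$ if at least $(1-10\varepsilon)S$ points $v$ satisfy $x_S(o,v)\le2\gamma$. Fix a maximal set $\mathcal O_S$ of dense points whose pairwise $x_S$-distances exceed $4\gamma$. Its elements are the *centers* at scale $S$.

**Algorithm 1 (Building the clusters).**

Solve the LP and start with singleton clusters. For $j=1,2,\dots$, perform the following *stage* with $t=\lambda^j$, until one cluster remains.

1. **Mark.** Each center $o\in\mathcal O_{\lambda t}$ marks every cluster $B$ with $x_{\lambda t}(o,B)\le\delta/2$.
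2. **Link.** While two unmarked clusters satisfy $x_t(A,B)\le\delta$, replace them by their union, which is also unmarked.
3. **Collect.** For each center in turn, merge all the clusters it marked. Call the result a *full cluster* of this stage, even if only one cluster was marked.

Once $t\ge2n$, there are no centers and $x_t=0$, so the algorithm stops. Lemma 12 shows that no cluster is marked twice in a stage. It also shows that a full cluster contains at most one full cluster of the previous stage.

A *run* is a maximal chain $G_{j_0}\subseteq G_{j_0+1}\subseteq\dots\subseteq G_{j_1}$ of full clusters from consecutive stages. Its *members* are the clusters collected into $G_{j_0}$ and, for each $j>j_0$, those other than $G_{j-1}$ collected into $G_j$. The members partition $G_{j_1}$.

For a member $B$, let $j(B)$ be the index of the stage that collects it into the run, and put $G(B)=G_{j(B)}$. Call $B$ *large* if $|B|\ge|G(B)|/1000$, and *small* otherwise. For two members, with $G$ the first cluster of the run containing both, define

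$$Q(B,B')=\frac1{|B||B'||G|}\sum_{b\in B,\ b'\in B'}\ \sum_{v\in G\setminus(B\cup B')}q(bv|b').$$

**Algorithm 2 (Ordering a run).**

1. Form a tournament on the small members. If $j(B')\ge j(B)+3$, orient $B\to B'$. If the stage indices differ by at most two, orient $B\to B'$ so that $Q(B,B')\ge Q(B',B)$.
2. Choose a small member $V$ with probability proportional to $|V|$. Place its in-neighbors before it and its out-neighbors after it, and recurse on both sides.
3. Place the large members in front, in decreasing order of size.

**Output.** Each link becomes a binary node. A run ordered as $B_1,\dots,B_k$ becomes the nodes joining $B_1\cup\dots\cup B_{i-1}$ to $B_i$, for $2\le i\le k$. Each node receives the input label that minimizes the error on its biclique.

## 4 Analysis

### 4.1 From the LP to tolerances

Let $d(e)$ be the least $\theta\in\Theta$ with $f_e(\theta)<\gamma/3$. Define $R(u,t)$ in the same way from $g_{u,t}$. A pair $e$ is *far at $t$* if $x_t(e)\ge\gamma$. It is then far at every smaller scale. Constraints (4)–(6) immediately give the following.

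**Lemma 8.** *Let $\theta\in\Theta$.*

*(a) If $x_t(a,w)-x_t(a,a')-x_t(w,w')\ge\gamma$ and $d(aw),d(a'w')\le\theta$, then $|X_{aw}-X_{a'w'}|\le2\theta$.*

*(b) If $q(ab|c)\ge\gamma$ and $d(ac),d(bc)\le\theta$, then $|X_{ac}-X_{bc}|\le2\theta$.*

*(c) If $aw$ is far at $t$ and $d(aw),R(a,t),R(w,t)\le\theta$, then $(a,w)$ has at least $(1-3\delta)t$ witnesses for $(t,\theta)$.*

The letter $s$ will denote a scale in $[2,4n]$. Put $s^-=s/\lambda^3$ and $s^+=\lambda s$.

- A point $u$ is *$(s,\theta)$-good* if $R(u,s^-),R(u,s^+)\le\theta$ and at most $\delta s$ points $b$ have $d(ub)>\theta$.
- It is *$(s,\theta)$-reliable* if it is good and at most $\delta s$ points within $x_s$-distance $1/2$ of it are not good.

Both properties are preserved when $\theta$ increases. The *tolerance* $\tau(e)$ is the least $\theta\in\Theta$ such that $d(e)\le\theta$ and both endpoints of $e$ are $(s,\theta)$-reliable for every $s$ with $x_s(e)\le1/2$.

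**Lemma 9.** $\sum_e\tau(e)^p\le C\cdot\mathrm{LP}$.

*Proof.* Fix $\theta$, and let $n_s$ count the points that are not $(s,\theta)$-good. By (7), an $x_s$-ball of radius $1/2$ has at most $2s$ points. Double counting shows that at most $(1+2/\delta)n_s$ points are unreliable. Hence

$$\#\{e:\tau(e)>\theta\}\le\#\{e:d(e)>\theta\}+C\sum_s s\,n_s .$$

A point in $k$ pairs with $d>\theta$ violates the last condition of goodness only when $s<k/\delta$. These scales sum to at most $Ck$. So the right side is at most

$$C\Big(\#\{e:d(e)>\theta\}+\sum_{u,t:\,R(u,t)>\theta}t\Big)\le C\Big(\sum_e f_e(\theta)+\sum_{u,t}t\,g_{u,t}(\theta)\Big).$$

Multiply by $w_\theta$ and sum. □

### 4.2 A local dichotomy

Call a pair *central at $S$* if it is not far at $S$ and both its endpoints are within $x_S$-distance $5\gamma$ of a single center in $\mathcal O_S$.

**Lemma 10.** *Let $e=aw$ and $e'=a'w'$ be far at $s^-$, with $x_s(a,a'),x_s(w,w')\le3r$. If neither pair is central at $s^+$, then*

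$$|X_e-X_{e'}|\le16\max(\tau(e),\tau(e')).$$

For this proof and the next, write $N(\varrho)=\{v:x_s(a,v)\le\varrho\}$. Lemma 8(a) shows that, for $\varrho\ge\gamma$,

$$u,u'\in N(\varrho),\quad b\notin N(4\varrho),\quad d(bu),d(bu')\le\theta\quad\Longrightarrow\quad|X_{bu}-X_{bu'}|\le2\theta. \tag{8}$$

By (7) and the choice of $\delta$,

$$|N(160r)|\le(1+0.1\varepsilon)s,\qquad(1-3\delta)s^-\ge(1-3.1\varepsilon)s. \tag{9}$$

*Proof of Lemma 10.* Let $\theta=\max(\tau(e),\tau(e'))$. If $x_s(a,w)\ge7r$, Lemma 8(a) finishes the proof. Otherwise all four endpoints lie in $N(10r)$, and all are $(s,\theta)$-reliable.

Call a pair *$\varrho$-leaky* if its endpoints are good and lie in $N(\varrho)$, and it has more than $20\delta s$ witnesses outside $N(4\varrho)$. Here we may use either ordering of the pair, and either $(s^-,\theta)$ or $(s^+,\theta)$.

**Two $\varrho$-leaky pairs have labels within $12\theta$.** Suppose instead that their labels $y,y'$ are farther apart. From the two sets of outside witnesses, delete the at most $4\delta s$ points that have $d>\theta$ to one of the endpoints. The remaining sets $F,F'$ each have more than $16\delta s$ points.

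By (8), each point of $F$ has labels within $4\theta$ of $y$ to all the endpoints. The same holds for $F'$ and $y'$. In particular, $F'$ avoids the set $I_\theta$ of the first pair, and $F$ avoids that of the second.

By the witness property, each $b\in F$ satisfies $|X_{bb'}-y'|\le6\theta$ for all but at most $4\delta s$ points $b'\in F'$. So this holds on more than three quarters of $F\times F'$. Symmetrically, $|X_{bb'}-y|\le6\theta$ holds on more than three quarters. A pair satisfying both gives a contradiction.

**Different labels force a central pair.** Suppose $|X_e-X_{e'}|>16\theta$. Put $N_1=N(40r)$ and $N_2=N(160r)$. By Lemma 8(c) and (9), each of $e,e'$ has at least $(1-3.1\varepsilon)s$ witnesses for $(s^-,\theta)$. They are not both $10r$-leaky, so $|N_1|\ge(1-3.2\varepsilon)s$. Hence $|N_2\setminus N_1|\le3.3\varepsilon s$.

At least one of $X_e,X_{e'}$ is more than $2\theta$ from the label of every $40r$-leaky pair. Call the corresponding pair $uu'$.

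Let $e''$ be any pair of good points of $N_1$ with $d(e'')\le\theta$ and $|X_{e''}-X_{uu'}|\le2\theta$. Then $e''$ is not $40r$-leaky. It is therefore not far at $s^+$, since otherwise Lemma 8(c) would give it at least $(1-3\delta)s^+>|N_2|+20\delta s$ witnesses.

This applies to $uu'$ itself. As $uu'$ is not $40r$-leaky, at least $(1-3.2\varepsilon)s$ of its $(s^-,\theta)$-witnesses lie in $N_2$. At least $(1-6.5\varepsilon)s$ of them then lie in $N_1$. Delete the at most $3\delta s$ that are not good or have $d>\theta$ to $u$ or $u'$.

Every remaining witness $b\notin\{u,u'\}$ forms a pair $e''$ as above with $u$ or with $u'$. So all remaining witnesses satisfy $x_{s^+}(b,u)\le2\gamma$. There are at least $(1-7\varepsilon)s\ge(1-10\varepsilon)s^+$ of them, so $u$ is dense at $s^+$. By maximality, a center lies within $4\gamma$ of $u$. Thus $uu'$ is central at $s^+$, contrary to the hypothesis. □

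The next lemma applies to central pairs as well.

**Lemma 11.** *Let $e=aw$ be far at $s^-$, with $x_s(a,w)\le3r$. Then all but at most $5\varepsilon s$ points $v\in N(3r)\setminus\{a,w\}$ satisfy*

$$\min(|X_{va}-X_e|,\ |X_{vw}-X_e|)\le6\tau(e).$$

*Proof.* Put $\theta=\tau(e)$, so that $a$ and $w$ are $(s,\theta)$-reliable. Suppose the set $Z$ of violators has more than $5\varepsilon s$ points. It avoids $I_\theta(a,w)$, and so contains no witness.

By Lemma 8(c) and (9), at least $1.8\varepsilon s$ witnesses for $(s^-,\theta)$ lie outside $N(12r)$. Let $F$ consist of those with $d\le\theta$ to both $a$ and $w$. Let $Z'$ consist of the good points of $Z$. Then $|F|\ge\varepsilon s$ and $|Z'|\ge4\varepsilon s$.

Each $b\in F$ satisfies $|X_{bv}-X_{av}|\le2\theta$ for all but at most $3\delta s$ points $v\in Z'$. Each $v\in Z'$ satisfies $d(bv)\le\theta$ for all but at most $\delta s$ points $b\in F$. Some pair $(b,v)$ therefore satisfies both conditions.

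Choose $u\in\{a,w\}$ with $|X_{bu}-X_e|\le2\theta$. By (8), $|X_{bv}-X_{bu}|\le2\theta$. Hence $|X_{av}-X_e|\le6\theta$, contradicting $v\in Z$. □

### 4.3 The structure of the clusters

The *scale of a merge* in stage $t$ is $t$ for a link, and $\lambda t$ for a collection of two or more clusters. These scales never decrease over time, and they lie in $[2,4n]$.

If a merge of scale $s$ creates $A$, the *core* of $A$ is $\{a\in A:x_s(a,A)\le r\}$. A singleton is its own core.

**Lemma 12.**

*(a) No cluster is marked twice in a stage. A cluster created at scale $s$ is $\delta$-linked at every scale from $s$ on. Its core contains all but at most a $\gamma$ fraction of it.*

*(b) The full cluster of a center $o$ in stage $t$ has size $(1\pm O(\varepsilon))t$. All but $O(\varepsilon)t$ of its points are within $x_{\lambda t}$-distance $2\gamma$ of $o$.*

*(c) Two distinct clusters that coexist during stage $t$ satisfy $x_{t/\lambda}(A,B)\ge\delta/4$.*

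*(d) A full cluster contains at most one full cluster of the previous stage. If $G$ is full in stage $t$ and a center $o'$ of the next stage has $x_{\lambda^2t}(o',G)\le2\delta$, then $o'$ marks $G$.*

*Proof.* (a) Two centers that mark the same cluster are within distance $\delta$. Their balls of radius $2\gamma$ are disjoint, and each has at least $(1-10\varepsilon)\lambda t$ points. This contradicts (7).

Any union of clusters marked by $o$ has average distance at most $\delta/2$ from $o$. A collection can therefore be carried out by binary merges at distance at most $\delta$. This proves linkedness.

The function $h(a)=x_s(a,A)$ has mean at most $\delta$ by Lemma 6, so $\Pr[h>2\delta]\le1/2$. Corollary 7 gives $\Pr[h>r]\le2^{-\lfloor(r-2\delta)/(4\delta)\rfloor}\le\gamma$.

(b) Let $h=x_{\lambda t}(o,\cdot)$, $D=\{h\le2\gamma\}$ and $Z=\{2\gamma<h<2\gamma+4\delta\}$. Density and (7) give $|Z|=O(\varepsilon)t$.

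Suppose a cluster $B$ at the start of the stage has $|B\cap Z|<|B\cap D|/40$. The first part of Corollary 7 shows that $h>2\gamma$ on at most a $1/20$ fraction of $B$. The second part then bounds the mean of $h$ on $B$ by $2\gamma+8\delta/20\le\delta/2$. So $o$ marks $B$.

Consequently, the clusters not marked by $o$ contain at most $40|Z|$ points of $D$. The full cluster thus contains $(1-O(\varepsilon))t$ points of $D$. By (7), its size is at most $\lambda t/(1-\delta/2)$.

(c) It suffices to show that $x_t(A,B)\ge\delta/4$ at the end of stage $t$, because a lower bound on averages passes to unions. The first stage is covered by (1).

For unmarked clusters, the bound follows from the stopping rule for links. If $A$ is the full cluster of $o$, then $x_{\lambda t}(o,B)>\delta/2$. By (b),

$$x_t(A,B)\ge x_{\lambda t}(A,B)\ge(1-O(\varepsilon))(\delta/2-2\gamma)\ge\delta/4 .$$

(d) The first statement follows from the sizes in (b). For the second, if $o'$ does not mark $G$, then $G$ is disjoint from the full cluster of $o'$. Their union has size $(2-O(\varepsilon))t$ and average distance at most $2\delta$ from $o'$, contradicting (7). □

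### 4.4 Bicliques are nearly constant

Two distinct clusters are *admissible* if they coexist at some moment of a linking step, including its start or end, with one exception. We exclude the case in which the same center has marked both and one of them is a full cluster of the previous stage.

**Lemma 13.** *If $A,W$ are admissible, there is an input label $m$ such that*

$$\sum_{e\in A\times W}|X_e-m|^p\le(Cp)^p\sum_{e\in A\times W}\tau(e)^p .$$

*Proof.* We may assume that $A$ and $W$ are not both singletons.

**A tree of bicliques.** Start from the root $(A,W)$. At a node $(A',W')$, take whichever cluster was created later, say $A'$, and undo its merge. If its parts were $A_1,\dots,A_k$, the children are the pairs $(A_i,W')$. We say that this merge *splits* the node.

The children partition the biclique of their parent, and the leaves are single pairs. By induction, the two clusters of every node coexist at some time. In particular, $W'$ is present when $A'$ is created.

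**No center is close to both sides.** Suppose a merge of scale $s$ splits a node. We claim that, for this node and for each of its children,

$$\text{no }o\in\mathcal O_{s^+}\text{ is within }x_{s^+}\text{-distance }\delta/2\text{ of both clusters.} \tag{10}$$

For a link, $\mathcal O_{s^+}$ is the set of centers of the current stage. The new cluster and its parts are unions of unmarked clusters, so (10) holds.

Now let the merge collect a full cluster $G\subseteq A$, and let $W'\subseteq W$ be the other cluster. Here $\mathcal O_{s^+}$ is the set of centers of the next stage. If $o$ violates (10), then $x_{s^+}(o,G)\le3\delta/2$. So $o$ marks $G$, by Lemma 12(d).

If $W'$ lay in another full cluster of the stage that created $G$, then $o$ would mark that cluster too, contrary to Lemma 12(d). So $W'$ survives to the next stage, where $o$ marks it.

The clusters $G$ and $W'$ stay unchanged during that stage's linking step, and are then merged. Since $A$ and $W$ are disjoint, this must be the linking step in the definition of admissibility, with $A=G$ and $W=W'$. That is the excluded case, which proves (10).

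**Anchors.** For a node $(A',W')$, let $s_1$ be the scale of the merge that splits it, and $s_2\ge s_1$ the scale of the merge that splits its parent. At the root and at the leaves, set the missing scale equal to the other one.

An *anchor* is a pair in $\operatorname{core}(A')\times\operatorname{core}(W')$ that is far at $s_2^-$ and is central at neither $s_1^+$ nor $s_2^+$. We show that anchors form at least a $\delta^6$ fraction of $A'\times W'$.

Put $\xi_i=x_{s_i^+}(A',W')$. By (10), a pair $aw$ that is central at $s_i^+$ satisfies

$$x_{s_i^+}(A',w)+x_{s_i^+}(a,W')\ge\delta/2-5\gamma\ge\delta/3 .$$

The left side has mean $2\xi_i$. So at most a $6\xi_i/\delta$ fraction of the pairs are central at $s_i^+$.

At any scale $t$, at least an $x_t(A',W')-\gamma$ fraction of the pairs are far. Also $x_{s_2^-}(A',W')\ge\delta/4$, by Lemma 12(c). There are three cases.

- If $\xi_2\ge\delta^5$, take the pairs far at $s_2^+$. Their fraction is at least $\delta^5-\gamma$.
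- If $\xi_2<\delta^5$ and $\xi_1\ge\delta^3$, take the pairs far at $\max(s_1^+,s_2^-)$ and not central at $s_2^+$. Their fraction is at least $\delta^3-\gamma-6\delta^4$.
- Otherwise, take the pairs far at $s_2^-$ and central at neither scale. Their fraction is at least $\delta/4-\gamma-6\delta^2-6\delta^4$.

Restricting to the cores loses at most $2\gamma$, so at least $\delta^6$ remains. In particular, the single pair of a leaf is an anchor.

Let $e=aw$ be an anchor of a node split at scale $s$, and $e'=a'w'$ an anchor of one of its children. A merged cluster is at average distance at most $\delta$ from each of its parts. Hence $x_s(a,a'),x_s(w,w')\le2r+\delta\le3r$. Both pairs are far at $s^-$ and neither is central at $s^+$. Lemma 10 gives

$$|X_e-X_{e'}|\le16\max(\tau(e),\tau(e')). \tag{11}$$

**Following a threshold down the tree.** Let $e_0$ be an anchor of the root with least tolerance. Put $m=X_{e_0}$, $h(e)=|X_e-m|$ and $z(e)=16\tau(e)$.

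Fix $c>z(e_0)$. Call $e$ *ambiguous* if $|h(e)-c|\le z(e)$. Call a node *blocked* if all its anchors are ambiguous.

The root has an unambiguous anchor with $h<c$. By (11), this property passes to every child that is not blocked. Thus every pair with $h(e)>c$ lies in a blocked node. The maximal blocked nodes have disjoint bicliques, so

$$\#\{e:h(e)>c\}\le\delta^{-6}\,\#\{e:|h(e)-c|\le z(e)\}.$$

Multiply by $pc^{p-1}$ and integrate, taking all norms over $A\times W$. The range $c\le z(e_0)$ contributes at most $|A||W|z(e_0)^p\le\delta^{-6}\|z\|_p^p$. By the Hölder and Minkowski inequalities,

$$\|h\|_p^p\le\delta^{-6}\Big(\|z\|_p^p+2p\sum_e z(e)\big(h(e)+z(e)\big)^{p-1}\Big)\le3p\delta^{-6}\|z\|_p\big(\|h\|_p+\|z\|_p\big)^{p-1}.$$

If $\|h\|_p\le p\|z\|_p$, we are done. Otherwise the last factor is at most $3\|h\|_p^{p-1}$, and so $\|h\|_p\le9p\delta^{-6}\|z\|_p$. □

### 4.5 The cost of ordering a run

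**Lemma 14.** *Let $E$ be the set of pairs whose endpoints lie in different members of a run. Then the output $H$ satisfies*

$$\mathbb E\sum_{e\in E}|H_e-X_e|^p\le(Cp)^p\sum_{e\in E}\tau(e)^p .$$

Fix the run. By Lemma 12(b), any two of its full clusters that are at most four stages apart differ in an $O(\varepsilon)$ fraction of their points. In particular, all large members belong to the first stage.

We first assign a label $m(B,B')$ to each unordered pair of members. Suppose $j(B)\le j(B')=j$. If $j>j_0$, then $B'$ was an unmarked cluster at the end of the linking step with index $j-1$.

- If $j(B)\ge j-1$, then $B,B'$ are admissible in the stage that collects $B$. Take $m(B,B')$ from Lemma 13.
- If $j(B)\le j-2$, then $B\subseteq G_{j-2}$, and $G_{j-2},B'$ are admissible. Use the label that Lemma 13 gives for $G_{j-2},B'$. It is the same for all such $B$.

Define

$$\kappa(B,B')^p=\frac1{|B||B'|}\sum_{e\in B\times B'}\big(\tau(e)+|X_e-m(B,B')|\big)^p,\qquad K=\sum_{\{B,B'\}}|B||B'|\,\kappa(B,B')^p .$$

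The bicliques to which we applied Lemma 13 partition $E$. Hence

$$K\le(Cp)^p\sum_{e\in E}\tau(e)^p. \tag{12}$$

Call $e\in B\times B'$ *typical* if $\tau(e)+|X_e-m(B,B')|\le\delta^{-3}\kappa(B,B')$. By Markov's inequality, at most a $\delta^3$ fraction of $B\times B'$ is atypical. The *mass* of a family of members is the sum of their sizes.

**Claim 15.** *Let $B,B'$ be members at most one stage apart, and let $G$ be the first cluster of the run containing both. Outside a family of mass $O(\varepsilon)|G|$, every other member $V\subseteq G$ satisfies*

$$\min_{U\in\{B,B'\}}|m(V,U)-m(B,B')|\le C\big(\kappa(B,B')+\kappa(V,B)+\kappa(V,B')\big).$$

*Proof.* Let $t$ be the stage of $G$, and put $s=\lambda t$. By Lemma 12(c), at least a $\delta/5$ fraction of $B\times B'$ is far at $s^-$. In each of $B$ and $B'$, at most a $\delta^2$ fraction of the points have more than $\delta|G|$ atypical partners in $G$.

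We can therefore choose a typical pair $bb'$ that is far at $s^-$, whose endpoints lie in the cores and each have at most $\delta|G|$ atypical partners in $G$. It satisfies $x_s(b,b')\le2r+\delta$.

By Lemma 12(b), all but $O(\varepsilon)|G|$ points of $G$ lie within $x_s$-distance $3r$ of $b$. Apply Lemma 11 to $bb'$. All but $O(\varepsilon)|G|$ points $v\in G\setminus(B\cup B')$ satisfy its conclusion and form typical pairs with both $b$ and $b'$. Any member containing such a point satisfies the claim, by the triangle inequality. □

**Claim 16.** *Each member $B$ with $|B|\le\frac23|G(B)|$ has an input label $y(B)$ and a number $\omega(B)$ with the following properties.*

*(a) Outside a family of mass $O(\varepsilon)|G(B)|$, every other member $V\subseteq G(B)$ satisfies $\kappa(B,V)+|m(B,V)-y(B)|\le\omega(B)$.*

*(b) If $j(V)\le j(B)-2$, then $m(B,V)=y(B)$.*

*(c) $\sum_B|B||G(B)|\,\omega(B)^p\le C^pK$.*

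*Proof.* Write $G=G(B)$. With sums over members contained in $G$, put

$$\mu^p=\frac1{|G|}\sum_{V\ne B}|V|\,\kappa(B,V)^p,\qquad \nu^p=\frac1{|G|^2}\sum_{V\ne V'}|V||V'|\,\kappa(V,V')^p .$$

The members with $\kappa(B,V)>\mu/\varepsilon$ have mass at most $\varepsilon|G|$.

If $j(B)\ge j_0+2$, let $y(B)$ be the label chosen for $G_{j(B)-2}\times B$, and let $\omega(B)=\mu/\varepsilon$. Then (a) and (b) hold.

Otherwise (b) is vacuous, and Claim 15 applies to every two members in $G$. Draw two independent uniform points of $G\setminus B$, and let $V,V'$ be their members. With probability $1-O(\varepsilon)$, both of the following hold:

- $\kappa(B,V),\kappa(B,V')\le\mu/\varepsilon$.
- If $V\ne V'$, then $\kappa(V,V')\le\nu/\varepsilon$, the member $V'$ satisfies Claim 15 for $(B,V)$, and $V$ satisfies it for $(B,V')$.

In that event, each of $m(B,V)$ and $m(B,V')$ is within $C(\mu+\nu)$ either of the other or of $m(V,V')$. So the two labels are within $C(\mu+\nu)$ of each other.

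Fix a value of $V$ for which the conditional failure probability is $O(\varepsilon)$. Taking $y(B)=m(B,V)$ and $\omega(B)=C(\mu+\nu)$ gives (a).

For (c), the terms $|B||G|\mu^p$ sum to at most $2K$. The terms $|B||G|\nu^p$ occur in only two stages, and sum to at most $4K$. □

At most one member is too large for Claim 16. It comes first in the order and needs no label; set its $\omega$ to zero.

For members at most four stages apart, put $\beta(B,B')=\kappa(B,B')+\omega(B)+\omega(B')$. For other pairs, put $\beta=\kappa$. The members within four stages of $B$ have mass at most $2|G(B)|$, so

$$\sum_{\{B,B'\}}|B||B'|\,\beta(B,B')^p\le C^pK. \tag{13}$$

**Claim 17.** *The tournament has the following properties.*

*(a) Every arc $B\to B'$ satisfies $|m(B,B')-y(B')|\le C\beta(B,B')$.*

*(b) In a directed triangle, any two of the labels $y$ differ by at most $C$ times the sum of the three values of $\beta$.*

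*Proof.* For small members at most four stages apart, we first show that

$$Q(B,B')\ge0.05\quad\Longrightarrow\quad|m(B,B')-y(B')|\le C\beta(B,B'), \tag{14}$$

$$Q(B,B')+Q(B',B)\le0.9\quad\Longrightarrow\quad|y(B)-y(B')|\le C\beta(B,B'). \tag{15}$$

Consider the triples $(b,b',v)$ in the definition of $Q$. For all but an $O(\varepsilon)$ fraction of them, all three pairs are typical and the member containing $v$ satisfies Claim 16(a) for both $B$ and $B'$.

Under the hypothesis of (14), one such triple has $q(bv|b')\ge\gamma$. Lemma 8(b) bounds $|X_{bb'}-X_{vb'}|$ by $C\beta(B,B')$, which gives (14).

Under the hypothesis of (15), constraint (3) shows that $q(bb'|v)$ has average at least $0.05$. So one such triple has $q(bb'|v)\ge\gamma$. Lemma 8(b) now bounds $|X_{bv}-X_{b'v}|$, which gives (15).

(a) If $j(B')\ge j(B)+2$, use Claim 16(b). Otherwise the arc was oriented by $Q$. Either (14) applies, or both values of $Q$ are below $0.05$ and (15) applies.

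In the latter case, it suffices to show that $m(B,B')$ is within $C\beta(B,B')$ of one of $y(B),y(B')$. If the stages differ by two, this is Claim 16(b). If they differ by at most one, choose a third member that satisfies Claim 15, and also Claim 16(a) for both $B$ and $B'$. One exists because $B$ and $B'$ are small. The triangle inequality finishes the argument.

(b) Let $C_1$ be a constant valid in (14), (15) and (a). No arc decreases the stage index by more than two, so the members of a directed triangle are at most four stages apart.

Call an arc $B\to B'$ of the triangle *sharp* if $|y(B)-y(B')|>2C_1\beta(B,B')$. For a sharp arc, (a) gives $|m(B,B')-y(B)|>C_1\beta(B,B')$. Claim 16(b), (14) and (15) then give, in turn,

$$j(B)\le j(B')+1,\qquad Q(B',B)<0.05,\qquad Q(B,B')>0.85 .$$

Suppose the triangle has two sharp arcs $B_1\to B_2\to B_3$. Then $j(B_1)\le j(B_3)+2$, so the third arc $B_3\to B_1$ was oriented by $Q$.

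In each value of $Q$, average instead over $v$ in the smallest of the three sets $G(B_i)$, with $B_1\cup B_2\cup B_3$ removed. This changes each value by at most $0.003+O(\varepsilon)$. The inequality in (3) therefore yields

$$Q(B_1,B_3)\ge0.85+0.85-1-0.009-O(\varepsilon)>1/2 .$$

Since $Q(B_1,B_3)+Q(B_3,B_1)\le1$, this contradicts the orientation of the third arc. So at most one arc is sharp, and (b) follows from the triangle inequality. □

*Proof of Lemma 14.* Label the node that attaches a member $B'$ by $y(B')$. The algorithm's labels are at least as good. If $B$ precedes $B'$, the cost on $B\times B'$ is at most

$$|B||B'|\big(\kappa(B,B')+|m(B,B')-y(B')|\big)^p .$$

Suppose first that $B$ is large. Either Claim 16(b) applies, or $B$ is too big to be an exception in Claim 16(a) for $B'$. So the cost is at most $C^p|B||B'|\beta(B,B')^p$. Claim 17(a) gives the same bound for small members whose order agrees with their arc.

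It remains to consider reversed arcs. The arc between $A$ and $B$ is reversed exactly when a pivot $V$ separates them and $\Delta=\{A,B,V\}$ is a directed triangle. By Claim 17, its cost is then at most

$$C^p|A||B|\big(\beta(A,B)^p+\beta(B,V)^p+\beta(V,A)^p\big).$$

Let $\pi_\Delta$ be the expected sum of $1/M$ over the recursive calls that contain all of $\Delta$, where $M$ is the mass of the call. The probability that $V$ reverses the arc between $A$ and $B$ is $|V|\pi_\Delta$. An arc is reversed at most once, so

$$\sum_{V:\ \{A,B,V\}\text{ is a directed triangle}}|V|\,\pi_{\{A,B,V\}}\le1 .$$

The expected cost of all reversed arcs is therefore at most

$$3C^p\sum_{\Delta=\{A,B,V\}}\pi_\Delta|A||B||V|\big(\beta(A,B)^p+\beta(B,V)^p+\beta(V,A)^p\big)\le3C^p\sum_{\{A,B\}}|A||B|\,\beta(A,B)^p .$$

Now apply (13) and (12). □

### 4.6 The approximation ratio

*Proof of Theorem 1.* Every pair of points is joined exactly once: either by a link, or as a pair in different members of a run. The two clusters of a link are unmarked, hence admissible, so Lemma 13 bounds the cost of its node. Lemma 14 bounds the cost of each run. Summing, and then using Lemmas 9 and 5, we get

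$$\mathbb E\,\|H-X\|_p^p\le(Cp)^p\sum_e\tau(e)^p\le(Cp)^p\,\mathrm{LP}\le(C_0\,p\cdot\mathrm{OPT})^p .$$

Since $\varepsilon$ and $\delta$ are fixed, $C_0$ is absolute. The LP has polynomial size, there are $O(\log n)$ stages, and every other step takes polynomial time. □
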